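# Version Spaces, Partition Lattices, and Optimal Dualization

Claude

*Autonomous unpublished manuscript*

Running Head: The Cost of Repeated Variables

## Abstract

Kelly observed that universal structural descriptions with a single atom form the lattice of set partitions, and gave evidence that their version spaces are intractable to maintain. This paper asks whether repeated variables make the boundary of a version space more expensive, per hypothesis produced, than it is for plain boolean disjunctions. Given the data and part of the boundary, of total size $N$, one can find a missing member or verify that none is missing in time $N^{O(\sqrt{\log N/\log\log N})}$ and polynomial space. This is the bound recently obtained for boolean disjunctions. Under the Exponential Time Hypothesis, its exponent is optimal up to a constant factor.

**Keywords**

- version space
- structural description
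- partition lattice
- dualization
- refinement

## 1. Introduction

A universal structural description can be weakened by identifying two of its bound variables. Kelly (n.d.) showed that a version space procedure which weakens failed hypotheses in this way may reach one hypothesis exponentially often. He proposed to judge improved procedures by the time they spend per hypothesis produced, and proved that a level-by-level procedure must solve an NP-complete problem. But he also proved the corresponding problem NP-complete for the lattice of subsets. So the argument does not tell us how much of the difficulty is due to the variables.

In this paper I ask what the next hypothesis costs when the procedure may work in any order, and whether it costs more than in the lattice of subsets. Under the Exponential Time Hypothesis (ETH), both costs turn out to be $N^{\Theta(\tau(N))}$, where

$$\tau(N)=\sqrt{\log N/\log\log N}.$$

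The lower bound is inherited from the boolean case. The contribution is the upper bound, which is unconditional.

The proof shows that if any hypothesis is missing, then some missing hypothesis has a very short description. First, I show how to describe many occurrences of a variable by pointing to a constant number of examples and known hypotheses. Second, I use this fact to describe all occurrences of one variable. Third, I describe a whole hypothesis for a constant multiple of that price.

## 2. Structural Descriptions as Partitions

Kelly's space $C(n)$ consists of the definitions

$$T(v_0)\longleftrightarrow(\forall v_1)\cdots(\forall v_k)\,P(v_0,\#,\dots,\#)$$

in which each of the $n$ marked places is filled by a bound variable. Up to renaming, such a definition is a partition of the set $V=\{1,\dots,n\}$ of places, with one block for each variable. Let Part$(n)$ be the lattice of these partitions, where $x\le z$ means that $x$ refines $z$. Finer partitions are more specific definitions.

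Suppose the data is a consistent set of literals in $T$ and $P$. If it contains $T(d)$ and $\neg P(d,d_1,\dots,d_n)$, then its *patterns* include the partition that joins $i$ and $j$ just when $d_i$ and $d_j$ are the same name. A definition is inconsistent with the data if and only if it lies below some pattern.[1] Hence the specific boundary SPEC of the version space (Mitchell, 1982) is the set of minimal partitions lying below no pattern.

Let $A,B\subseteq{}$Part$(n)$. Think of $B$ as the patterns, and of $A$ as the members of SPEC found so far. A partition is *covered* if it lies above a member of $A$, and *refuted* if it lies below a member of $B$. It is a *gap* if it is neither.

**The Gap Problem**

*Given:* $n$, and sets $A,B\subseteq{}$Part$(n)$ such that no member of $A$ is refuted.

*To generate:* a gap if there is one, and the answer "no" otherwise.

Throughout, $N=n+|A|+|B|$ and logarithms are binary.

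## 3. Version Space Maintenance and Dualization

For disjunctions of unary predicates, the hypothesis lattice is a power set, and the gap problem is known as hypergraph dualization. Fredman and Khachiyan solved it in time $N^{O(\log N/\log\log N)}$ (Fredman, 1996). Elbassioni, Gajjala and Ray recently reduced this to $N^{O(\tau(N))}$ (Elbassioni, 2026). Kobayashi, Kurita and Wasa had shown that $N^{o(\tau(N))}$ is impossible under ETH (Kobayashi, 2026). ETH asserts that, for some $c>0$, 3SAT on $m$ variables cannot be decided in time $O(2^{cm})$ (Impagliazzo, 2001).

Quasi-polynomial algorithms are also known for certain products of posets (Elbassioni, 2009) and for distributive lattices (Elbassioni, 2022). For general lattices, presented by their irreducible elements or by implications, the problem is coNP-hard (Babin, 2017; Defrain, 2020).

None of these algorithms applies to Part$(n)$, which is not even modular for $n\ge4$. Nor does it help simply to treat a partition as a set of pairs. Let $x$ consist of $g$ triples, and let $B$ consist of the $3g$ partitions obtained by cutting one triple in two. Then SPEC has $O(g^2)$ members, but its member $x$ corresponds to $3^g$ minimal sets of pairs.

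Nonetheless, we have the following result.

**Theorem 1:** The gap problem can be solved deterministically in time $N^{O(\tau(N))}$ and polynomial space. Indeed, there is a polynomial time procedure which, whenever a gap exists, outputs one from $A$, $B$ and a suitable string of $O(\tau(N)\log N)$ bits.

**Corollary 1:** Given the patterns $B$ and a set $A\subseteq{}$SPEC, one can find a new member of SPEC, or verify that $A={}$SPEC, in time $N^{O(\tau(N))}$. Hence SPEC can be listed within the same bound, with $N=n+|B|+|\mathrm{SPEC}|$. Under ETH there is an $\varepsilon>0$ such that neither task can be performed in time $O(N^{\varepsilon\tau(N)})$.

**Corollary 2:** Suppose that a downward closed subset of Part$(n)$ is accessible only through a membership test. Its set $B$ of maximal members and its set $A$ of minimal non-members can be computed in time $N^{O(\tau(N))}$, using at most $|A|+n^2|B|$ tests.

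Three ideas in the proof come from (Elbassioni, 2026): following a weighted vote whenever some gap allows it, accounting for many departures from the vote by one input element, and switching to a second, more accurate predictor. The voting is of the weighted majority kind (Littlestone, 1994). Guessing one input element so as to discard most of the opposite family goes back to (Fredman, 1996) and (Boros, 2009).

The new difficulty is that a place is no longer merely present or absent. We must also say which other places share its variable. Sections 4 and 5 supply the means of doing so cheaply.

## 4. Shattered Blocks

Assume that $N$ exceeds a suitable constant, and put

$$L=\lceil\log N\rceil,\quad \lambda=\lceil\log L\rceil,\quad t=\lceil\sqrt{L/\lambda}\,\rceil,\quad s=\lceil L/t\rceil,\quad K=\lceil L^{1/10}\rceil,\quad \delta=K^{-3}.$$

Then $\log K=\Theta(\lambda)$, $\lambda/\delta=O(t)$, $L/\lambda\le t^2$, and $sL/\lambda=O(tL)$.

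An object is *described* by a string of advice if a fixed polynomial time decoder computes it from the advice, the input, and the objects already described. The advice may be chosen with full knowledge of the gaps. A *name* is a string of $O(L)$ bits, such as the index of a member of $V$, $A$ or $B$. Our aim is to describe a gap in $O(tL)$ bits, so we can afford $O(t)$ names.

For a pair or larger set $Q$ of places, $x\vee Q$ results from merging the blocks of $x$ that meet $Q$. A partition *splits* $Q$ if $Q$ lies within none of its blocks. It *crosses* $U$ if one of its blocks meets both $U$ and the complement of $U$. If $U$ is a nonempty proper subset of a block $X$ of $x$, then $x|U$ results from replacing $X$ by $U$ and $X-U$. A refinement of $x$ that does not cross $U$ refines $x|U$.

Nothing above a gap is refuted, and nothing below a gap is covered. So anything between two gaps is a gap.

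A *state* is an interval $[y,w]$ of Part$(n)$ containing a gap. The blocks of $y$ are called *classes*, and are ordered by their least elements. I treat partitions above $y$ as partitions of the set of classes, so that $|X|$ counts classes. A class is *closed* if it is also a block of $w$. To *close* a block $X$ of some gap of the state is to merge it in $y$ and cut it off in $w$. The result is again a state.

Let $X$ be a block of a gap $x\ge y$. A *cut* of $X$ is a nonempty proper set $U$ of its classes. The block is *shattered* if $x|U$ is refuted for every cut $U$. When $x|U$ is refuted, choose $b_U=b_{X-U}$ in $B$ above it. Since $x\not\le b_U$, the sets $U$ and $X-U$ lie in different blocks of $b_U$.

For a class $u$, consider the blocks containing $u$ in the various gaps of the state. Let $X(u)$ be the first of them in colexicographic order, in which the earlier of two sets is the one lacking the last element of their symmetric difference.

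**Lemma a:**

1. A shattered block has at most $L+1$ classes.
2. $X(u)$ is shattered in every gap of the state that has it as a block.
3. Suppose $X(u)\ne\{u\}$. In any gap of the state, $u$ is joined to at most $L$ other classes that precede the last class of $X(u)-\{u\}$.

*Proof:* The partition $b_U$ determines $\{U,X-U\}$. So at most $|B|<2^L$ of the $2^{|X|-1}-1$ ways to cut a block $X$ in two yield refuted partitions. This proves (1).

If $U$ is a cut of $X(u)$ containing $u$, and $x|U$ is not refuted, then $x|U$ is a gap of the state. Its block $U$ precedes $X(u)$, which is impossible. This proves (2).

If (3) fails for $x$, take $L+1$ classes of the kind mentioned. Adding $u$ to their subsets gives at least $2^{L+1}-1$ different ways to cut the block of $u$. One of them is not refuted, and again we obtain a block preceding $X(u)$. Q.E.D.

The *trace* of $a\in A$ on a block $X$ is the set of classes of $X$ that $a$ crosses. Listing a trace may take $L$ names. The next lemma does much better, although the decoder knows neither $x$ nor $X$.

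**Lemma b:** Let $X$ be a shattered block of a gap $x\ge y$. Let $a\in A$ satisfy $a\le x\vee e$ for some pair $e$. Given $y$, the trace of $a$ on $X$ can be described by $O(1)$ names.

*Proof:* We may assume $|X|\ge2$. Replace $a$ by $a\vee y$. The trace $G$ now consists of the classes of $X$ that are not singletons in $a$. For a cut $U$, let $\sigma(U)$ be the union of the blocks of $a$ that $b_U$ splits. It is described by naming $a$ and $b_U$.

Form $U_0$ by taking one class from each non-singleton block of $a$ that lies inside $X$. Then $\sigma(U_0)$ includes all these blocks. If there are none, let $\sigma(U_0)$ be empty. Since $x$ is not covered, $e$ merges two different blocks of $x$.

*Case 1: $e$ merges blocks $Y,Y'$ other than $X$.* Then $X$ is a union of blocks of $a$. If it is a single block, name $a$ and one place in $X$. Otherwise let $U$ be one of these blocks. If $b_U$ joined $Y$ to $Y'$, we would have $b_U\ge(x\vee e)|U\ge a$, which is impossible. So $\sigma(U)$ is exactly the union of the blocks of $a$ that meet both $Y$ and $Y'$. These are the only blocks outside $X$ that $b_{U_0}$ can split. Hence $G=\sigma(U_0)-\sigma(U)$.

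*Case 2: $e$ merges $X$ with a block $Y$.* Call a cut $U$ *free* if $b_U$ separates $U$ from $Y$. Of any two complementary cuts, at least one is free. Let $U$ be free, and let $Z$ be the block of $b_U$ containing it. I claim that

$$G\cap U=Z\cap(\sigma(U)\cup\sigma(U_0)).$$

Both $\sigma$ sets consist of non-singleton blocks inside $X\cup Y$, and $Z\cap(X\cup Y)=U$. So the right side is included in the left. Conversely, consider the block of $a$ containing a class of $G\cap U$. Either it meets $Y$, and $b_U$ splits it, or it lies inside $X$, and $b_{U_0}$ splits it. This proves the claim.

Now take a maximal free cut $U$ and a class $c\in X-U$. The set $U'=X-U-\{c\}$ is empty or free, since $U\cup\{c\}$ is not a free cut. Describe $G\cap U$ and $G\cap U'$ by the claim, and name $c$ if it belongs to $G$. Q.E.D.

We also need to find traces containing prescribed classes. Let $X$ be a shattered block of $x$ with $|X|\ge2$, and let $c\in X$. Obtain $b^c$ from $b_{\{c\}}$ by moving $c$ into the block containing $X-\{c\}$. It takes $O(1)$ names, and

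$$b^c\ge x,\quad\text{and every } a\in A \text{ below } b^c \text{ crosses } c. \tag{1}$$

For otherwise $a$ would lie below $b_{\{c\}}$.

**Lemma c:** Given a state, suppose that $|X(u)|\ge2$, and let $I$ consist of at most $t$ classes of $X(u)$. Either a gap can be described by $O(t)$ names, or a set $G$ with $I\subseteq G\subseteq X(u)$ can be described by $O(1)$ names.

*Proof:* Let $x$ be maximal among the gaps of the state having $X=X(u)$ as a block. Put $z=w\wedge\bigwedge_{c\in I}b^c$, so that $z\ge x$. If $z$ is a gap, we are done. Otherwise it is covered.

Then there is a pair $e$ such that $x\vee e\le z$ and $x\vee e$ is covered. For if $z$ joins two blocks of $x$ other than $X$, then merging these two gives a covered partition, by maximality. If it does not, then $z$ itself results from merging $X$ with one other block.

Choose $a\le x\vee e$ in $A$. Its trace on $X$ includes $I$ by (1), and Lemma b describes it. Q.E.D.

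## 5. Predicting a Block

Lemma c alone would describe $X(u)$ by $O(L/t)$ names, which exceeds our budget by a factor of $\lambda$. So we predict most of the classes, and keep Lemma c for the rest.

The *predictor* has a list of $N^{O(1)}$ partitions, called *experts*, each of initial weight 1. A *question* is a pair of places. A pair of classes is represented by their least elements. An expert says yes if it joins the pair. Let $p$ be the fraction of the current weight that says yes.

- If the answer is yes, the experts who said no are deleted. If moreover $p<1/K$, the question is a *surprise*.
- If the answer is no and $p\ge1/K$, the question is a *false alarm*. The weights of those who said yes are multiplied by $1-1/t$.
- If the answer is no and $p<1/K$, nothing changes.

A sequence of questions and answers is *explained* if there is a probability distribution on the experts with two properties. First, every question answered yes receives a yes with probability 1. Second, every question answered no, with at most $3tL$ exceptions, receives a yes with probability at most $1/(4K)$. The decoder need not know this distribution.

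**Lemma d:** An explained sequence has $O(L/\lambda)$ surprises, and $O(L)$ answers yes with $p<1/2$. It has $O(KtL)$ false alarms, of which $O(tL)$ have $p\ge1/2$.

*Proof:* Let $F$ be the number of false alarms, and let $\Sigma\ge F/K$ be the sum of their values of $p$. Some expert in the support of the distribution is penalized at most $F/(4K)+3tL$ times, and it is never deleted. Since $1-1/t\ge e^{-2/t}$, its final weight is at least $\exp(-\Sigma/(2t)-6L)$. The final total weight is at most $N^{O(1)}e^{-\Sigma/t}\prod_{\rm yes}p$. Therefore

$$\sum_{\rm yes}\ln(1/p)+\frac{\Sigma}{2t}=O(L),$$

and all four bounds follow. Q.E.D.

Suppose $X(u)\ne\{u\}$. A *scan* of $X(u)$ runs in order through the classes $c\ne u$ in the block of $w$ containing $u$, and stops at the last class of $X(u)-\{u\}$. For each $c$ it asks the question $\{u,c\}$. The answer is yes just when $c\in X(u)$.

**Lemma e:** Suppose that an explained sequence includes at most $3t$ scans, and that at the start of each the decoder knows the state, the class $u$, and the weights. With $O(tL)$ bits of advice in all, it can carry out every scan, unless it first outputs a gap.

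*Proof:* Name the last class of each scan. By Lemma a(1), the scans contain $O(tL)$ answers yes. So by Lemma d they contain $O(tL)$ questions with $p\ge1/2$. Spend one bit on each.

There are $O(KtL)$ questions with $1/K\le p<1/2$, and $O(L)$ of them are answered yes. Their positions in this subsequence take $O(L\lambda)$ bits.

For the remaining questions, divide the surprises of each scan into groups of at most $t$. This requires $O(L/(\lambda t))+3t=O(t)$ groups. Apply Lemma c to each group. If it ever describes a gap, the decoder outputs that gap at the start of the first scan concerned. Otherwise, a question with $p<1/K$ has the answer yes just when its class belongs to one of the sets $G$ described for that scan. Q.E.D.

**Lemma f:** Given a state and a class $u$, either $X(u)$ or a gap can be described in $O(tL)$ bits.

*Proof:* Assume that $X=X(u)$ has at least two classes, and choose $x$ as in Lemma c. Consider the traces on $X$ to which Lemma b applies. Suppose that every nonempty $R\subseteq X$ has at least $\delta|R|$ members in one such trace. Then a greedy choice expresses $X$ as a union of $O(\lambda/\delta)=O(t)$ traces, and we are done.

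Otherwise fix an $R$ for which this fails. As experts, take all partitions obtained from a member of $B$ above $y$ by moving one class. I claim that the uniform choice of $b^c$, for $c\in R$, explains the scan of $X$. Lemma e then completes the proof.

Each $b^c$ lies above $x$, so the first property holds. By (1) and the choice of $R$, if $x\vee e$ is covered, then $b^c$ joins $e$ with probability less than $\delta$.

Consider the blocks $Y\ne X$ of $x$ that lie in the same block of $w$ as $X$. Call $Y$ *frequent* if $b^c$ joins it to $X$ with probability greater than $1/(4K)$. By maximality of $x$, any two of the blocks considered are joined to each other with probability less than $\delta$. If $8K$ of them were frequent, inclusion-exclusion would give $1\ge2-32K^2\delta>1$. So fewer than $8K$ are frequent.

If $Y$ is frequent, then $x\vee(X\cup Y)$ is not covered, so it is a gap of the state. By Lemma a(3), the scan meets at most $L$ classes of $Y$. Hence there are at most $8KL\le3tL$ exceptions. Q.E.D.

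## 6. Describing a Gap

A gap may have very many blocks, so we cannot pay for them one at a time. Instead, we first reach a state in which either $A$ or $B$ supplies accurate experts.

A pair $e$ is *barred* in a state if $x\vee e$ is covered for every gap $x$ of the state. A nonempty proper subset $U$ of a closed class is *essential* if $x|U$ is refuted for every gap $x$ of the state. Both properties persist when the state shrinks.

- The state is *$A$-guided* if there is a nonempty list $J$ of barred pairs such that each $b\ge y$ in $B$ separates fewer than $\delta|J|$ of them.
- The state is *$B$-guided* if there is a nonempty list $J$ of essential sets such that each $a\le w$ in $A$ crosses fewer than $\delta|J|$ of them.

The lists may have repetitions, and the decoder need not know them. In each of the next three proofs, I define a run using full knowledge of the gaps, and then give advice from which the decoder can repeat it.

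**Lemma g:** If there is a gap, then either a gap or a guided state can be described in $O(tL)$ bits.

*Proof:* Start with the whole lattice, and give each member of $B$ weight 1. Only members above the current $y$ are counted. Stop as soon as $y$ is a gap or the state is guided. Until then, make the first applicable move.

1. If some two classes in one block of $w$ are separated by at most a fraction $\delta/2$ of the weight, take the first such pair $e$. If a gap of the state joins $e$, replace $y$ by $y\vee e$. Otherwise $e$ *fails*, and the weights of the members separating it are doubled.
2. Take the first class $u$ that is not closed, and close $X(u)$.

Consider any time at which the run has not stopped. Suppose there have been $F$ failures, and $M$ moves of the second kind with $|X(u)|\ge2$. Failed pairs are barred, the state is not $A$-guided, and $y$ is refuted. So some $b\ge y$ has weight at least $2^{\delta F}$. Hence

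$$2^{\delta F}\le N(1+\delta/2)^F(1-\delta/2)^M.$$

It follows that $F$ and $M$ are $O(L/\delta)$. In particular, the run is finite.

Suppose it makes at least one move, and let $[y,w]$ be the state before its last move. Since this state is not $A$-guided, we can greedily choose $O(\lambda/\delta)$ members of $B$ above $y$ such that every pair that has failed is separated by one of them. They separate no pair that was accepted.

Next we choose members of $A$ below $w$. Divide each set closed so far into the components formed by its classes at the time of closing, together with the blocks of the members already chosen. Call a component a *piece* unless it is the whole set. Initially there are at most $M(L+1)$ pieces, and pieces are always essential by Lemma a(2).

Since the state is not $B$-guided, some $a\le w$ crosses at least a fraction $\delta$ of the pieces. It crosses no closed class, so choosing it reduces the number of pieces by at least a fraction $\delta/2$. After $O(\lambda/\delta)$ choices, none remains.

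Name the chosen members of $A$ and $B$, and the number of moves. The decoder can now repeat every move but the last. In move 1, a pair fails just when a named $b$ separates it. In move 2, $X(u)$ is the block containing $u$ in the join of the current $y$ with the named members of $A$. The last move requires one bit or one application of Lemma f. Q.E.D.

**Lemma h:** Given an $A$-guided state, a gap can be described in $O(tL)$ bits.

*Proof:* Keep the classes fixed, and let $x_0$ be a minimal gap of the state. All its blocks are shattered.

*The experts.* For $e\in J$, choose $a\le x_0\vee e$ in $A$. Let the ends of $e$ lie in classes $v\in Y$ and $v'\in Y'$, where $Y,Y'$ are blocks of $x_0$. Let $z_e$ agree with $a\vee y$ outside $Y\cup Y'$. Inside, one of its blocks consists of $v$ and the trace of $a$ on $Y$. Another consists of $v'$ and the trace on $Y'$. The remaining classes are singletons. Then

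$$z_e\le x_0\quad\text{and}\quad z_e\vee e\ge a.$$

By Lemma b, $z_e$ takes $O(1)$ names. By trying all advice of that length, the decoder obtains a list of $N^{O(1)}$ experts including every $z_e$. Give each weight 1.

Let $U$ be a cut of a block of $x_0$. If $z_e$ does not cross $U$, then $z_e\le b_U$, so $b_U$ must separate $e$. By the choice of $J$,

$$z_e \text{ crosses } U \text{ for all but fewer than } \delta|J| \text{ entries } e \text{ of } J. \tag{2}$$

*The run.* We maintain a gap $x$, initially $x_0$, and *settle* its blocks in turn. The unsettled blocks are always blocks of $x_0$. Weights below are fractions of the current total.

Let $u$ be the first unsettled class, and let $X$ be its block in $x_0$. Connect two unsettled classes if experts of weight at least $L^{-3}$ join them, and let $Q_0$ be the component of $u$. Predict $Q=Q_0$ if $|Q_0|\le L+1$ and every nonempty proper subset of $Q_0$ is crossed by weight at least $1-1/K$. Otherwise predict $Q=\{u\}$. There are only $O(N)$ subsets to inspect. Three outcomes are possible.

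- *Acceptance:* $Q$ is a union of blocks of $x_0$, and $x\vee Q$ is a gap. Replace $x$ by $x\vee Q$, and settle $Q$.
- *Misfit:* $Q$ is not a union of blocks of $x_0$. Settle $X$.
- *Overshoot:* $Q$ is a union of blocks of $x_0$, and $x\vee Q$ is covered. Settle each of these blocks separately.

Misfits and overshoots are *mistakes*, and only mistakes change the weights. If experts of weight at least $L^{-3}$ cross $X$, delete them. Otherwise take the first cut $U$ of $X$ that is crossed by weight less than $1-1/K$, and halve the weights of the experts not crossing it.

Such a cut exists. In the case at hand $Q_0\subseteq X$, and $Q\ne X$ because there was a mistake. If $Q_0=X$, then some cut failed the test in the prediction. If $Q_0\ne X$, then $Q_0$ is itself a cut, and it is crossed by weight at most $L^{-3}(1+(L+1)^2)<1/2$.

At an overshoot, $X$ is a proper subset of $Q$, so deletion leaves at most $1/K$ of the weight. Suppose there are $M$ overshoots, $D$ other deletions and $H$ halvings. No $z_e$ is ever deleted, and by (2) some $z_e$ is halved at most $\delta H$ times. Thus

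$$2^{-\delta H}\le N^{O(1)}K^{-M}(1-L^{-3})^D\,(1-1/(2K))^H.$$

So there are $O(L^4)$ mistakes, and only $O(L/\lambda)$ overshoots.

*The advice.* Call a block of $x_0$ *relevant* if it meets $Q$ at some mistake. The relevant blocks contain $L^{O(1)}$ classes. By (2), for any family of cuts, some $z_e$ crosses at least half of them. So the greedy argument about pieces yields $O(\lambda)$ experts $z_e$ whose join $g\le x_0$ has every relevant block as a block. Name them. A misfit occurs just when $g$ crosses $Q$, and $g$ supplies the blocks to be settled at every mistake.

It remains to locate the overshoots. The decoder keeps a partition $y'\le x$, initially $y$, and joins each settled block into it. It stops when $y'$ is a gap, as it must be when everything is settled. Until then, the set $B'$ of members of $B$ above $y'$ is nonempty. Let $\beta$ be the fraction of $B'$ that splits $Q$.

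An acceptance multiplies $|B'|$ by $1-\beta$. So only $O(2^sL+L^4)$ steps have $\beta\ge2^{-s}$. An overshoot among these steps is located by $O(s)$ bits, for a total of $O(sL/\lambda)=O(tL)$.

At an overshoot with $\beta<2^{-s}$, name the step and some $a\le x\vee Q$ in $A$. Join into $y'$ the blocks of $a$ outside $Q$. We still have $y'\le x$, and now $y'\vee Q\ge a$. Hence every remaining member of $B'$ splits $Q$, so $|B'|$ has fallen by a factor of at least $2^s$. This happens at most $L/s+1=O(t)$ times. Q.E.D.

**Lemma i:** Given a $B$-guided state, a gap can be described in $O(tL)$ bits.

*Proof:* Let $[y_0,w_0]$ be the given state. Use the predictor of Section 5, with the members of $B$ as experts.

*The run.* Stop when $w$ is a gap. Until then, the set $A'$ of members of $A$ below $w$ is nonempty, and there is a first class $u$ that is not closed. If $a\in A'$ crosses $u$, its *partner* is the first other class joined to $u$ in $a\vee y$. Make the first applicable move.

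1. If some two classes in one block of $w$ have $p\ge1/K$, ask about the first such pair. If a gap of the state joins them, answer yes and merge them in $y$. Otherwise answer no.
2. If $X(u)=\{u\}$, close $u$.
3. If a gap of the state joins $u$ to a class $v$ that is the partner of at least $2^{-s}|A'|$ members of $A'$, ask $\{u,v\}$, answer yes, and merge the two classes in $y$.
4. Scan $X(u)$. Take a gap of the state with this block, and form $b^u$ for it. Replace $w$ by $w\wedge b^u$, and close $X(u)$.

Every move leaves a gap in the state. By (1), a member of $A'$ that survives move 4 crosses $u$, and its partner lies in $X(u)$. Since move 3 did not apply, at most a fraction $L2^{-s}\le2^{-s/2}$ survives. So move 4 occurs at most $2L/s+1\le3t$ times.

*The questions are explained.* Consider any finite initial sequence of moves. Take a gap $x$ of the resulting state, and a maximal gap $\hat x\ge x$ of $[y_0,w_0]$. For each $U\in J$ choose $b_U\ge\hat x|U$ in $B$, and let $U$ be uniform in $J$.

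No question involves the closed classes of $[y_0,w_0]$. So every $b_U$ says yes to a question that $\hat x$ joins, and this includes all questions answered yes.

Suppose $\hat x$ does not join a question $e$. Then $\hat x\vee e\le w_0$, so by maximality it lies above some $a\in A$. If $b_U$ joins $e$, then $b_U\ge(\hat x\vee e)|U$, so $a$ must cross $U$. By the choice of $J$, this has probability less than $\delta\le1/(4K)$.

The only exceptions, then, are questions answered no that $\hat x$ joins. For each earlier state $[y,w]$, the partition $\hat x\wedge w$ lies between $x$ and $\hat x$, so it is a gap of that state. Hence move 1 produces no exceptions. By Lemma a(3), each scan produces at most $L$. So the sequence is explained.

Lemma d now bounds the number of false alarms. Every move other than a false alarm in move 1 shrinks the state, so the run is finite. From now on, take $\hat x$ and the $b_U$ for the whole run.

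*The advice.* There are $L^{O(1)}$ answers no in move 1, and each such pair is separated by at least half of the $b_U$. Name $O(\lambda)$ of the $b_U$ that together separate them all. These determine every answer in move 1.

Each instance of move 3 is a surprise, so there are $O(L/\lambda)$ of them. Let $\alpha$ be the fraction of $A'$ that crosses $u$. Move 2 multiplies $|A'|$ by $1-\alpha$. So only $O(2^sL)$ moves of kinds 2, 3 and 4 have $\alpha\ge2^{-s}$, and they include every instance of move 3. Each instance has at most $2^s$ candidates for $v$. Its position and its choice of $v$ therefore take $O(s)$ bits, for a total of $O(sL/\lambda)=O(tL)$.

For each instance of move 4, name its position and $b^u$. Lemma e supplies the scans, or else a gap. All remaining moves are of kind 2. Q.E.D.

**Proof of theorem:** By Lemmas g, h and i, if a gap exists then one is described by $O(tL)=O(\tau(N)\log N)$ bits. Run the decoder, under a polynomial clock, on every string of that length. Check each output against $A$ and $B$, and answer "no" if none is a gap. Q.E.D.

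## 7. Applications to Maintenance and Refinement

Any gap can be refined to a minimal gap in polynomial time. For each block, try $|B|+1$ ways of cutting it in two, or all ways if there are fewer. By the proof of Lemma a(1), this finds an unrefuted cut if there is one. Repeat until there is none. All proper refinements of the result are refuted.

**Proof of Corollary 1:** A member of SPEC outside $A$ is a gap, and a minimal gap is a member of SPEC outside $A$. This proves the upper bounds.

For the lower bound, I use the following result of (Kobayashi, 2026), in the form stated in (Elbassioni, 2026, Section 1.2). From a 3SAT instance with $m$ variables one can construct, in time $2^{O(m^{2/3}\log^{1/3}m)}$, a hypergraph $\mathcal H$ and a set $\mathcal G$ of its minimal transversals, such that the instance is satisfiable if and only if $\mathcal G$ omits a minimal transversal.

Now apply the encoding of subsets from (Kelly, n.d., Section 8). We may suppose that $\mathcal H$ is nonempty, with vertex set $W=\{1,\dots,k\}$. For $Z\subseteq W$, let $\pi(Z)\in{}$Part$(2k)$ have the blocks $\{2i-1,2i\}$ for $i\in Z$, and singletons otherwise. Let the patterns be the partitions $\pi(W-E)$ for $E\in\mathcal H$. Call a partition an *axiom* if it joins just one pair, not of the form $\{2i-1,2i\}$.

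Every partition either lies above an axiom or has the form $\pi(Z)$. Moreover, $\pi(Z)$ is unrefuted just when $Z$ is a transversal. So SPEC consists of the axioms and the images of the minimal transversals. Let $A$ consist of the axioms and the images of $\mathcal G$. Then $A={}$SPEC just when the instance is unsatisfiable.

Here $\tau(N)\log N=O(m)$. So a test running in time $O(N^{\varepsilon\tau(N)})$ decides 3SAT in time $2^{O(\varepsilon m)+o(m)}$, contrary to ETH for small $\varepsilon$. A listing procedure yields such a test: allow it the time it would need if $A$ were SPEC, and see whether it halts with output $A$. Q.E.D.

**Proof of Corollary 2:** We use the standard method of generating both borders together (Bioch, 1995; Gunopulos, 2003). Start with $A$ and $B$ empty. Find a minimal gap $x$, and test it.

If $x$ is a non-member, add it to $A$. It is a minimal non-member, since its proper refinements lie below members of $B$. If $x$ is a member, try merging each pair of places once, and keep the merges that preserve membership. This gives a new maximal member for $B$, at a cost of at most $n^2$ tests in all. When no gap remains, both sets are complete. Q.E.D.

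Corollary 2 bears on Kelly's problem of repeated hypothesis examinations. Fix any universal sentence, and consider the sentences obtained by identifying its variables, as a refinement operator would. Those inconsistent with given data form a downward closed subset of a partition lattice.[2] A procedure relying on tests alone must test all $|A|+|B|$ border elements, since the status of any one of them can be changed by itself. The procedure above comes within a factor of $n^2$ of this number.

## 8. Conclusion

These results are compatible with Kelly's NP-completeness theorem. His problem asks about a prescribed level of the lattice, and its input contains hypotheses but not the data that gave rise to them. Once the data is counted and the order of output is left free, the cost of maintaining SPEC in $C(n)$ is $N^{\Theta(\tau(N))}$ under ETH. Up to the constant in the exponent, repeated variables add nothing to the cost already present for boolean disjunctions.

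The procedure searches through all short strings of advice, and I make no claim for its practical speed. Nor have I shown that the gap problem reduces to hypergraph dualization in polynomial time. That question remains, as does the question whether the same exponent suffices when variables may be replaced by terms with function symbols.

## References

M. A. Babin and S. O. Kuznetsov. (2017). Dualization in Lattices Given by Ordered Sets of Irreducibles. *Theoretical Computer Science,* 658. arXiv:1504.01145.

J. C. Bioch and T. Ibaraki. (1995). Complexity of Identification and Dualization of Positive Boolean Functions. *Information and Computation,* 123, 50-63.

E. Boros and K. Makino. (2009). A Fast and Simple Parallel Algorithm for the Monotone Duality Problem. *Proceedings of ICALP 2009.*

O. Defrain and L. Nourine. (2020). Dualization in Lattices Given by Implicational Bases. *Theoretical Computer Science,* 814. arXiv:1901.07503.

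K. Elbassioni. (2009). Algorithms for Dualization over Products of Partially Ordered Sets. *SIAM Journal on Discrete Mathematics,* 23, 487-510.

K. Elbassioni. (2022). On Dualization over Distributive Lattices. *Discrete Mathematics and Theoretical Computer Science,* 24. arXiv:2006.15337.

K. Elbassioni, R. Gajjala, and S. Ray. (2026). Monotone Boolean Duality Testing in $N^{O(\sqrt{\log N/\log\log N})}$ Time. arXiv:2612.11633.

M. L. Fredman and L. Khachiyan. (1996). On the Complexity of Dualization of Monotone Disjunctive Normal Forms. *Journal of Algorithms,* 21, 618-628.

D. Gunopulos, R. Khardon, H. Mannila, S. Saluja, H. Toivonen, and R. S. Sharma. (2003). Discovering All Most Specific Sentences. *ACM Transactions on Database Systems,* 28, 140-174.

R. Impagliazzo and R. Paturi. (2001). On the Complexity of k-SAT. *Journal of Computer and System Sciences,* 62, 367-375.

K. T. Kelly. (n.d.). *Version Spaces, Structural Descriptions, and NP-Completeness.* Department of Philosophy, Carnegie Mellon University.

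Y. Kobayashi, K. Kurita, and K. Wasa. (2026). An ETH-Based Quasipolynomial Lower Bound for Dualization. arXiv:2610.11473.

N. Littlestone and M. K. Warmuth. (1994). The Weighted Majority Algorithm. *Information and Computation,* 108, 212-261.

T. M. Mitchell. (1982). Generalization as Search. *Artificial Intelligence,* 18, 203-226.

## Notes

[1] A pattern above the definition supplies a counterinstance. If there is no such pattern, take as domain the names in the data and one new object. Let $T$ hold only where the data asserts it. If $T(d)$ holds, make every atom $P(d,\dots)$ true unless the data denies it. Otherwise, make every such atom false unless the data asserts it. This structure satisfies both the data and the definition.

[2] Minimality here refers to the substitution order. For sentences with several literals, there may be further entailments among the minimal survivors.
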